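# Asymptotic Normality and Online Covariance Estimation for Stochastic Approximation in a Sliding Mode

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic approximation (SA) methods in which both the update rule and the transition law of the data switch discontinuously with the iterate. Such a method can converge to a point of the switching set and keep changing its rule forever. Linear Q-learning with $\epsilon$-greedy exploration is the standard example. The existing nonsmooth theory does not apply because the mean field jumps along the active manifold, and the existing Markovian theory does not apply because the kernel is discontinuous. We prove that, at an attracting and linearly stable sliding equilibrium of any codimension, the averaged iterates are asymptotically normal. We also prove that the online batch-means estimator recovers their covariance at the rate $n^{-1/8+\varepsilon}$. The results cover two situations. If the mean dynamics determine the sliding motion and its noise level, the noise may be discrete and the covariance is explicit. This case includes $\epsilon$-greedy Q-learning along a single trajectory. Otherwise we assume that the noise has a Gaussian component. The noise law then selects the limit point, and the covariance has Green–Kubo form.

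## 1 Introduction

Statistical inference for SA rests on the theorem of Polyak and Juditsky [1]: if the mean field is smooth, the average $\bar x_n$ of the iterates is asymptotically normal. Davis, Drusvyatskiy and Jiang [2] carried this over to nonsmooth problems with an active manifold $\mathcal M$. Jiang et al. [3] then showed that the limiting covariance can be estimated online.

These papers, and the recent Berry–Esseen bound [4], assume *tangent comparison*: the mean field may jump across $\mathcal M$, but its component along $\mathcal M$ may not. Gradients of continuous piecewise smooth functions have this property, while general discontinuous fields do not. We remove the assumption for piecewise smooth fields. We also allow Markovian data, a direction proposed in [3, Section 6] with reinforcement learning in mind.

Our main example is Q-learning with linear features $\phi$:

$$x_{k+1}=x_k+\eta_k\phi(s_k,a_k)\Big(R_{k+1}+\gamma\max_a\langle\phi(s_{k+1},a),x_k\rangle-\langle\phi(s_k,a_k),x_k\rangle\Big).\tag{1.1}$$

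The action $a_k$ is greedy for $x_k$ with probability $1-\epsilon$ and uniformly random otherwise. The iterates may converge to a point where several actions are tied, while the greedy policy never settles. This is known as chattering [5, 6], and Gopalan and Thoppe [7] described such limits as sliding attractors of a differential inclusion. Chattering persists under perturbations of the problem (Example 1). A second example is subgradient play in a game whose players weight a common kink differently.

Both examples have the local form

$$i_k=\iota(\psi(x_k),s_k),\qquad x_{k+1}=x_k-\eta_k\,g_{i_k}(x_k,z_{k+1}),\qquad s_{k+1}=\varsigma_{i_k}(z_{k+1}).\tag{1.2}$$

Here $s_k$ is a state and the $z_k$ are i.i.d. The *mode* $i_k$ depends on the state and on the direction in which $x_k$ deviates from $\mathcal M=\{\psi=0\}$.

Differential inclusions describe where discontinuous recursions converge [8, 9]; see also [10]. Nguyen and Yin [9] also obtain a stochastic differential inclusion for scaled errors. Central limit theorems under controlled Markov noise [11, 12, 13] and the covariance estimator of [14] need regular dependence on the iterate. Analyses of on-policy learning commonly secure this by using Lipschitz policies [15]. Normal limits are known for some adaptive clinical designs with discontinuous allocation rules [16]. We know of no central limit theorem at a sliding equilibrium of (1.1), or of (1.2) in general.

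To estimate the covariance we use the estimator of Zhu, Chen and Wu [17], which is the one analyzed in [3]. Batches begin at the times $\lfloor m^\beta\rfloor$, $m\ge1$. Let $t_j$ be the beginning of the batch containing $j$, let $l_j=j-t_j+1$, and set

$$\hat\Sigma_n=\frac{\sum_{j=1}^n Y_jY_j^\top}{\sum_{j=1}^n l_j},\qquad Y_j=\sum_{k=t_j}^j(x_k-\bar x_n).\tag{1.3}$$

**Main Contribution.** Let $x^\star$ be a stable sliding equilibrium satisfying the assumptions of Section 3. Conditionally on $x_k\to x^\star$, we prove

$$\sqrt n(\bar x_n-x^\star)\xrightarrow{D}\mathcal N(0,\Sigma),\qquad |\hat\Sigma_n-\Sigma|=O_P(n^{-1/8+\varepsilon}),$$

where the second statement uses suitably chosen stepsizes and batches. The resulting confidence intervals require no knowledge of the manifold, or of whether the method is chattering. There are three difficulties.

1. The attraction to $\mathcal M$ acts only on average over the states, and the state kernel can change at every step. We build a one-step Lyapunov function for the state and the normal coordinate together, using linear programming duality.
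2. The projection of the iterates onto $\mathcal M$, used in [2, 3], still has a discontinuous drift. We correct it by a term of order $\eta_k$ that makes the drift smooth. This correction changes the noise at leading order, and therefore changes $\Sigma$.
3. Where switching surfaces intersect, the limiting inclusion can have a continuum of equilibria. We identify the limit through a Markov chain living at distance of order $\eta_k$ from $\mathcal M$, and we control its discontinuous Poisson solution.

Several ideas are borrowed. The sliding field in the determined case is that of Filippov and Utkin [18, 19]. Averaging over a transverse chain is familiar from random walks in orthants [20], and selection of sliding motion by noise is studied in [21]. Poisson correctors in SA go back at least to [11].

**Paper organization.** Section 2 sets up the model and Section 3 states the main theorems. Section 4 shows that convergence to $x^\star$ has high probability from nearby starting points. Section 5 treats Q-learning and games, and Section 6 concludes. Worked examples and proofs are in the appendices.

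## 2 Notations and preliminaries

**Notations.** We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|_p$ for the $L^p$ norm, and $e_s$ for coordinate vectors. Jacobians are denoted by $\nabla$. Constants $C$ may change from line to line and may depend on the dimension.

**Switched recursions.** The state set $\mathcal S$ and the mode set $\mathcal I$ are finite, and each mode $i$ belongs to a state $s(i)$. The rule $\iota:\mathbb R^c\times\mathcal S\to\mathcal I$ is Borel and onto, and satisfies

$$s(\iota(u,s))=s,\qquad \iota(tu,s)=\iota(u,s)\quad(t>0).$$

The process $(x_k,s_k,z_k)_{k\ge1}$ is adapted to a filtration $(\mathcal F_k)$, and $z_{k+1}$ is independent of $\mathcal F_k$. We write $\mathbb E_k=\mathbb E[\cdot\mid\mathcal F_k]$. We require (1.2), with measurable $g_i$ and $\varsigma_i$, only while $x_k$ lies in a neighborhood $\mathcal U$ of a fixed point $x^\star\in\mathbb R^d$. Independent data correspond to $|\mathcal S|=1$.

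**Mean dynamics.** For each mode define

$$h_i(x)=\mathbb E\,g_i(x,z),\qquad b_i(x)=-\nabla\psi(x)h_i(x),\qquad q_i=\mathbb E\,e_{\varsigma_i(z)}-e_{s(i)}.$$

Thus $b_i$ is the mean velocity of $\psi$, and $q_i$ is the mean change of the state. Put $\mathcal Q=\operatorname{span}\{q_i\}$. Let $\Pi$ be the set of probability vectors $\mu$ on $\mathcal I$ with $\sum_i\mu_iq_i=0$. We call $\mu\in\Pi$ *balanced at $x$* if also $\sum_i\mu_ib_i(x)=0$.

Let $\mathcal I(u)$ be the set of modes $i$ for which $u$ lies in the closure of $\{u':\iota(u',s(i))=i\}$. The mean motion transverse to $\mathcal M$, with coefficients frozen at $x^\star$, is

$$\dot u\in\Phi(u):=\Big\{\sum_i\mu_ib_i(x^\star):\ \mu\in\Pi,\ \operatorname{supp}\mu\subset\mathcal I(u)\Big\}.\tag{2.1}$$

The values of $\Phi$ are compact and convex. They are nonempty because every finite Markov chain has a stationary law. Since $\mathcal I(u')\subset\mathcal I(u)$ for $u'$ near $u$, the map $\Phi$ is upper semicontinuous. It is also bounded, so (2.1) has a global solution from every initial point.

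## 3 Assumptions and main results

**Assumption 3.1 (Smooth pieces).**

1. $\eta_k=\eta k^{-\alpha}$, with $\eta>0$ and $\alpha\in(1/2,1)$.
2. The map $\psi:\mathcal U\to\mathbb R^c$ is $C^3$, $\psi(x^\star)=0$, and $\nabla\psi(x^\star)$ has rank $c$, where $1\le c<d$.
3. On $\mathcal U$ we have $\|g_i(x,z)\|_8\le C$ and $\|g_i(x,z)-g_i(x',z)\|_2\le C|x-x'|$. Each $h_i$ is $C^2$ on $\mathcal M$.

**Assumption 3.2 (Attraction).** There is $T<\infty$ such that every solution of (2.1) satisfies $u(t)=0$ for all $t\ge T|u(0)|$.

For $c=1$, this says that the mean motion points toward $\mathcal M$ from both sides. In any codimension it holds if $\langle u,b\rangle\le-|u|/T$ for all $b\in\Phi(u)$, which is the analogue of proximal aiming in [3].

**Lemma 3.1.** *Under Assumptions 3.1 and 3.2, for every $x$ near $x^\star$, the set $\{\sum_i\mu_ib_i(x):\mu\in\Pi\}$ contains $0$ in its interior. Moreover, the vectors $(1,b_i(x),q_i)$ span $\mathbb R\times\mathbb R^c\times\mathcal Q$.*

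Balanced distributions therefore exist. Under the next assumption, either the choice among them is irrelevant or the noise makes the choice.

**Assumption 3.3 (Sliding).** One of the following holds.

- **(D) Determined sliding.** For $x\in\mathcal M$ near $x^\star$, every $\lambda\in\mathbb R^{\mathcal I}$ with $\sum_i\lambda_i(1,b_i(x),q_i)=0$ satisfies $\sum_i\lambda_ih_i(x)=0$. At $x=x^\star$ it also satisfies $\sum_i\lambda_iC_i=0$, where $C_i$ is the covariance matrix of the stacked vector $(g_i(x^\star,z),e_{\varsigma_i(z)})$.
- **(N) Nondegenerate noise.** We have $z=(z',\zeta)$, where $\zeta\sim\mathcal N(0,\Lambda)$ is independent of $z'$ and $\Lambda\succ0$. The update is $g_i(x,z)=\tilde g_i(x,z')+\zeta$, where $\tilde g_i(\cdot,z')$ is bounded in $C^2(\mathcal U)$ uniformly in $z'$. The map $\varsigma_i$ depends only on $z'$. For a set of $u$ of positive Lebesgue measure, the chain $s\mapsto\varsigma_{\iota(u,s)}(z)$ is irreducible and aperiodic.

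Condition (D) is automatic if the vectors $(1,b_i(x^\star),q_i)$ are linearly independent. Condition (N) imposes no relation among the modes. In each case we define a sliding field $\bar h$ and an effective noise covariance $S$.

*Under (D).* The map $\lambda\mapsto\sum_i\lambda_ih_i(x)$ factors uniquely through the surjection $\lambda\mapsto\sum_i\lambda_i(1,b_i(x),q_i)$. Hence there are $C^2$ maps $\bar h,K,L$ on $\mathcal M$, with $L(x)$ vanishing on $\mathcal Q^\perp$, such that

$$h_i(x)=\bar h(x)+K(x)b_i(x)+L(x)q_i\qquad\text{for all }i.\tag{3.1}$$

With any $\mu$ balanced at $x^\star$, put

$$\Theta(x)=\big[\,I+K(x)\nabla\psi(x),\ -L(x)\,\big],\qquad S=\Theta(x^\star)\Big(\sum_i\mu_iC_i\Big)\Theta(x^\star)^\top.\tag{3.2}$$

*Under (N).* The *frozen chain* at $x$ is the Markov chain on $\mathbb R^c\times\mathcal S$ with transition

$$(u,s)\mapsto\big(u-\nabla\psi(x)g_i(x,z),\ \varsigma_i(z)\big),\qquad i=\iota(u,s).$$

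Let $\pi_x$ be its invariant law, and put

$$\bar h(x)=\int h_{\iota(u,s)}(x)\,d\pi_x(u,s),\qquad S=\lim_{n\to\infty}\frac1n\operatorname{Cov}\Big(\sum_{k=1}^n g_{i_k}(x^\star,z_{k+1})\Big).\tag{3.3}$$

The last sum is taken along the stationary frozen chain at $x^\star$. Lemma D.3 shows that these objects exist.

In both cases $\bar h(x)=\sum_i\mu_ih_i(x)$ for some $\mu$ balanced at $x$. Thus $\bar h$ is tangent to $\mathcal M$. In both cases it also has a Lipschitz derivative. Let the columns of $U$ be an orthonormal basis of $\ker\nabla\psi(x^\star)$.

**Assumption 3.4 (Stable equilibrium).** We have $\bar h(x^\star)=0$, and all eigenvalues of $H=U^\top\nabla_{\mathcal M}\bar h(x^\star)U$ have positive real part.

Define

$$J=UH^{-1}U^\top,\qquad \Sigma=JSJ^\top,\qquad \mathcal E=\{x_k\to x^\star\}.$$

**Theorem 3.1.** *Suppose that Assumptions 3.1–3.4 hold and $\mathbb P(\mathcal E)>0$. Under $\mathbb P(\cdot\mid\mathcal E)$,*

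$$\sqrt n(\bar x_n-x^\star)\xrightarrow{D}\mathcal N(0,\Sigma).$$

*Moreover, $|x_n-x^\star|=O_P(\sqrt{\eta_n})$ and $\operatorname{dist}(x_n,\mathcal M)=O_P(\eta_n)$.*

**Theorem 3.2.** *In the same setting, let $\beta>1/(1-\alpha)$. Under $\mathbb P(\cdot\mid\mathcal E)$,*

$$|\hat\Sigma_n-\Sigma|=O_P\Big(n^{-\frac1{2\beta}}+n^{-\frac{1-\alpha}2+\frac1{2\beta}}\Big).$$

*Consequently, $\sqrt n\,\langle a,\bar x_n-x^\star\rangle/(a^\top\hat\Sigma_na)^{1/2}\xrightarrow{D}\mathcal N(0,1)$ whenever $a^\top\Sigma a>0$.*

**Remark 1.** Taking $\beta=2/(1-\alpha)$ and $\alpha=\frac12+4\varepsilon$ gives $n^{-1/8+\varepsilon}$, the rate in $n$ obtained in [3]. With independent additive noise and tangent comparison, (D) holds and $\Theta$ acts as the orthogonal projection onto the tangent space. In that case $\Sigma$ is the covariance of [2, 3]. Without tangent comparison, switching can decrease or increase the variance (Appendix A).

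**Proof ideas.** We first show that $u_k=\psi(x_k)/\eta_k$ is bounded in $L^4$. The pair $(u_k,s_k)$ moves by order one at each step and determines the mode. We then find a corrector $\chi_k$, a function of $(x_k,u_k,s_k)$, such that

$$g_{i_k}(x_k,z_{k+1})=\bar h(P_{\mathcal M}(x_k))+\xi_{k+1}+\chi_k-\chi_{k+1}+O(\eta_k),$$

where $\xi_{k+1}$ is a martingale difference. Under (D) the corrector is linear in $(u_k,e_{s_k})$, so no mixing of $u_k$ is needed. Under (N) it solves a Poisson equation. The sequence $x_k-\eta_k\chi_k$ then follows a smooth recursion up to small errors. The proofs are in Appendix B.

## 4 High probability guarantee

A method such as (1.1) can have several attractors, which is why the theorems condition on $\mathcal E$. The same assumptions make $\mathcal E$ likely once the iterates are near $x^\star$ and the stepsize is small.

**Proposition 4.1.** *Suppose that Assumptions 3.1–3.4 hold. For every $\varepsilon>0$ there are $\delta'>0$ and $k_1$ such that, for all $k\ge k_1$,*

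$$\mathbb P(\mathcal E\mid\mathcal F_k)\ge1-\varepsilon\qquad\text{a.s. on }\{|x_k-x^\star|\le\delta'\}.$$

*Up to a null set, $\mathcal E$ is the event that $x^\star$ is a cluster point of the iterates.*

The proof is in Appendix C.

## 5 Examples of stochastic approximation algorithms

### 5.1 Linear Q-learning with $\epsilon$-greedy exploration

Consider (1.1) along one trajectory of a finite Markov decision process, with $\epsilon\in(0,1)$ and ties broken in a fixed order. Assume that rewards have finite eighth moments. Assume also that the state chain is irreducible under the uniformly random policy.

Fix $x^\star\ne0$. Let $\mathcal A^\star(s)$ be the set of greedy actions at $x^\star$ in state $s$, and pick $a_s\in\mathcal A^\star(s)$. The *tie vectors* are

$$\phi(s,a)-\phi(s,a_s),\qquad s\in\mathcal S,\quad a\in\mathcal A^\star(s)\setminus\{a_s\}.$$

Suppose that there are $c\ge1$ of them and that they are linearly independent. For almost every choice of features, independence holds at all $x^\star\ne0$. Indeed, any $d$ or fewer such vectors are generically independent, and $d$ independent vectors cannot all be orthogonal to $x^\star$.

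Let $\psi(x)$ list the inner products of $x$ with the tie vectors. The modes are the pairs $(s,a)$ with $a\in\mathcal A^\star(s)$, recording the current state and its greedy action.

**Proposition 5.1.** *In this setting, take stepsizes as in Assumption 3.1 and suppose that Assumption 3.2 holds. Then Assumptions 3.1 and 3.3(D) hold, and the balanced distribution $\mu^\star$ at $x^\star$ is unique and strictly positive.*

*If Assumption 3.4 also holds, then Theorems 3.1 and 3.2 and Proposition 4.1 apply to (1.1). Conditionally on $\mathcal E$, the empirical mode frequencies converge in probability to $\mu^\star$.*

Thus every tied action is greedy a positive fraction of the time, and the confidence intervals are nevertheless valid. The two stability hypotheses concern only the mean dynamics.

*Proof.* Let $z$ contain the exploration randomness, together with a reward and a next state for every state–action pair. Near $x^\star$, the greedy action is a scale-invariant function of $\psi(x)$, so (1.1) has the form (1.2). The maximum in (1.1) is Lipschitz in $x$, and it is linear on $\mathcal M$ near $x^\star$. This gives Assumption 3.1.

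Every $\epsilon$-greedy policy has an irreducible transition matrix, so $\dim\mathcal Q=|\mathcal S|-1$. There are $|\mathcal S|+c$ modes. By Lemma 3.1, the vectors $(1,b_i(x),q_i)$ span a space of dimension $|\mathcal S|+c$. They are therefore independent, which gives (D) and the uniqueness of $\mu^\star$.

The map $\mu\mapsto\sum_i\mu_ib_i(x^\star)$ is then an affine bijection from $\Pi$ onto a neighborhood of $0$. Hence $\mu^\star$ lies in the relative interior of $\Pi$. Randomizing over all tied actions gives a strictly positive element of $\Pi$, so $\mu^\star$ is strictly positive.

Finally, $e_i-\mu^\star$ is a linear function of $(b_i(x^\star),q_i)$. By (D.5), $e_{i_k}$ has a representation of the form (B.2), with $\mu^\star$ in place of $S$. The proof of (B.9) then gives the convergence of the frequencies. ∎

### 5.2 Subgradient play in nonsmooth games

Suppose that player $j$ controls a block of $x$ and minimizes $\mathbb Ef_j(x,z)+\sum_{m=1}^cw_{jm}|\psi_m(x)|$, where $f_j$ is smooth. Simultaneous subgradient play has the form (1.2) with one state and

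$$g_i(x,z)=g_0(x,z)+D(x)i,\qquad i=\operatorname{sign}\psi(x)\in\{\pm1\}^c.$$

Here $g_0$ stacks the players' own partial gradients of $f_j$, and column $m$ of $D$ stacks the blocks $w_{jm}\nabla_j\psi_m$. We set $\operatorname{sign}0=1$.

**Proposition 5.2.** *Under Assumptions 3.1 and 3.2, the matrix $\nabla\psi\,D$ is invertible near $x^\star$ and (D) holds. With $\mathsf P=I-D(\nabla\psi\,D)^{-1}\nabla\psi$,*

$$\bar h(x)=\mathsf P(x)\,\mathbb Eg_0(x,z),\qquad S=\mathsf P(x^\star)\operatorname{Cov}(g_0(x^\star,z))\,\mathsf P(x^\star)^\top.$$

*Proof.* By Lemma 3.1, the vectors $b_i=-\nabla\psi(\mathbb Eg_0+Di)$ affinely span $\mathbb R^c$, so $\nabla\psi\,D$ is invertible. Equation (3.1) holds with the stated $\bar h$ and $K=-D(\nabla\psi\,D)^{-1}$. The matrices $C_i$ are all equal. These two facts give (D) and the formula for $S$. ∎

The projection $\mathsf P$ is orthogonal when all players use the same weights, as in $\ell_1$-regularization. In general it is oblique.

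## 6 Conclusion and future work

We have shown that averaging and batch means remain valid when an SA method switches its update rule and its sampling law forever. The switching enters the limiting covariance, and the estimator (1.3) accounts for it without modification.

Our results are local and concern fixed dimension and finitely many states and modes. They leave open the case in which neither (D) nor (N) holds. We also do not claim that the covariance rate is optimal. Faster estimators and lower bounds are known for smooth problems [22, 23], and it would be interesting to extend them to sliding equilibria.

## A Concrete examples

**Example 1 (Chattering Q-learning).** State 1 has actions $a=\pm1$, both with reward $0$. Action $+1$ leads to state 2, and action $-1$ stays in state 1. State 2 has one action, which returns to state 1 with a reward of mean $3$ and variance $\sigma^2$. The features are $\phi(1,a)=(1,a)$ and $\phi(2)=(1,0)$.

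Take $\psi(x)=x^{(2)}$ and put $w=(1-\gamma)x^{(1)}$. On $\mathcal M$, the three modes have

$$h_\pm=w\,(1,\pm(1-\epsilon)),\qquad h_2=(w-3,0).$$

The second coordinates of $q_\pm$ and $q_2$ are $\frac12\pm\frac{1-\epsilon}2$ and $-1$. For $w>0$ the manifold is attracting, the balanced distribution is uniform, and $\bar h=(w-1,0)$. So $x^\star=(1/(1-\gamma),0)$ and $H=1-\gamma$. By the implicit function theorem, such an equilibrium exists for all nearby rewards, transitions and features.

Solving (3.1) shows that the first coordinate of the effective noise is $g^{(1)}+g^{(2)}-2\cdot\mathbf 1\{s'=2\}$, centered. It vanishes in state 1. Hence

$$S_{11}=\frac{\sigma^2}3,\qquad \Sigma_{11}=\frac{\sigma^2}{3(1-\gamma)^2}.$$

Choosing the action by a fair coin gives the same state–action frequencies. But decomposing that trajectory at its visits to state 1 shows that $g^{(1)}$ then has long-run variance $(2+\sigma^2)/3$. Chattering cancels the part of the variance that comes from the choice of action.

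**Example 2 (The noise selects the limit).** Let $x=(t,u_1,u_2)$ and $i_j=\operatorname{sign}u_j$, and take

$$g=(t-i_1i_2,\ i_1,\ i_2)+\zeta,\qquad\zeta\sim\mathcal N(0,\Lambda).$$

Every point of $[-1,1]\times\{(0,0)\}$ is a Filippov equilibrium. Condition (N) holds, $H=1$, and the selected equilibrium has $t^\star=\mathbb E_\pi[i_1i_2]$.

If $\Lambda=I$, the two frozen coordinates are independent and symmetric, so $t^\star=0$. Writing $\varrho_j$ for the autocorrelations of $i_1$, we get $\Sigma_{11}=1+\sum_{j\in\mathbb Z}\varrho_j^2\ge2$. Using the oracle covariance $\Lambda$ in place of $S$ would give $1$.

Now let $\zeta_2=a\zeta'+\zeta''$ and $\zeta_3=a\zeta'-\zeta''$, where $\zeta_1,\zeta',\zeta''$ are independent standard normals. Stationarity of $(u_1-u_2)^2$ gives $\mathbb E_\pi[|u_1|\mathbf 1\{i_1\ne i_2\}]\le2$. The stationary density of $u_1$ is at most $1/(2a)$. Splitting at $|u_1|=\sqrt a$ gives $\pi(i_1\ne i_2)\le3a^{-1/2}$. Thus $t^\star\to1$ as $a\to\infty$, although the mean field is unchanged.

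## B Proofs of Theorems 3.1 and 3.2

**Localization.** Let $\sigma_0$ be the smallest singular value of $\nabla\psi(x^\star)$. By cutting off the nonlinear part of $\psi$ and shrinking $\mathcal U$, we may assume that $\psi$ is defined on $\mathbb R^d$ and has bounded second derivatives. We may also assume $|\nabla\psi-\nabla\psi(x^\star)|\le\sigma_0/4$ everywhere.

Let $p:\mathbb R^d\to\mathcal M$ be the projection onto a small ball around $x^\star$ followed by the projection onto $\mathcal M$. This map is Lipschitz. Put

$$u_k=\psi(x_k)/\eta_k,\qquad p_k=p(x_k),\qquad G_{k+1}=g_{i_k}(x_k,z_{k+1}).$$

Fix a small $\delta>0$ and a large $k_*$, depending only on the problem. For $k_0\ge k_*$, call a non-null event $A\in\mathcal F_{k_0}$ an *$R$-start* if $|x_{k_0}-x^\star|\le\delta$ and $|u_{k_0}|\le R$ on $A$. We work under $\mathbb P(\cdot\mid A)$ and write

$$\tau=\inf\{k\ge k_0:|x_k-x^\star|>\delta\},\qquad \mathbf 1_k=\mathbf 1\{\tau>k\}.$$

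On $\{\tau>k\}$ we have $|x_k-p_k|\le C\eta_k|u_k|$. The next proposition is proved in Appendix D.

**Proposition B.1.** *There are adapted sequences $\xi_k,\chi_k,\chi'_k,r_k,r'_k$ with $\mathbb E_k\xi_{k+1}=0$ such that, for $k\ge k_0$ and on $\{\tau>k\}$,*

$$G_{k+1}=\bar h(p_k)+\xi_{k+1}+\chi_k-\chi_{k+1}+r_{k+1},\tag{B.1}$$

$$\mathbb E_k[\xi_{k+1}\xi_{k+1}^\top]=S+\chi'_k-\mathbb E_k\chi'_{k+1}+r'_k.\tag{B.2}$$

*After multiplication by $\mathbf 1_k$, the variables $u_k,\xi_{k+1},\chi_k,\chi_{k+1}$ are bounded in $L^4$, and $\chi'_k,\chi'_{k+1}$ are bounded in $L^2$. Moreover,*

$$\|r_{k+1}\mathbf 1_k\|_4\le C\eta_k,\qquad \|r'_k\mathbf 1_k\|_1\le C\big(\eta_k+\|(x_k-x^\star)\mathbf 1_k\|_2\big).$$

*The bounds depend on $R$ but not on $k_0$ or $A$.*

**The corrected sequence.** Define

$$v_k=U^\top(p_k-x^\star),\qquad y_k=U^\top(x_k-x^\star-\eta_k\chi_k).$$

Near $x^\star$, the manifold is a smooth graph over its tangent space. So on $\{\tau>k\}$,

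$$|p_k-x^\star-Uv_k|+|U^\top\bar h(p_k)-Hv_k|\le C_0|v_k|^2,\qquad |v_k|\le2\delta,\tag{B.3}$$

with $C_0$ independent of $\delta$ and $R$. Proposition B.1 gives

$$\|(x_k-p_k)\mathbf 1_k\|_4+\|(v_k-y_k)\mathbf 1_k\|_4\le C\eta_k.\tag{B.4}$$

Insert (B.1) into the update. The correctors cancel except for the term $(\eta_k-\eta_{k+1})\chi_{k+1}$, and $\eta_k-\eta_{k+1}=o(\eta_k^2)$. Hence

$$y_{k+1}=y_k-\eta_k\big(U^\top\bar h(p_k)+U^\top\xi_{k+1}+\tilde r_{k+1}\big),\qquad\|\tilde r_{k+1}\mathbf 1_k\|_4\le C\eta_k.\tag{B.5}$$

By Assumption 3.4, there are an inner product and $\kappa>0$ with $\langle y,Hy\rangle_*\ge3\kappa|y|_*^2$. For large $k_*$, this gives $|y-\eta_kHy|_*\le(1-2\kappa\eta_k)|y|_*$. For small $\delta$, (B.3) gives

$$|U^\top\bar h(p_k)-Hy_k|_*\le\kappa|y_k|_*+C|v_k-y_k|.$$

Split the vector on the left into two parts, bounded by the two terms on the right. On $\{\tau>k\}$ we obtain

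$$y_{k+1}=y'_k-\eta_kU^\top\xi_{k+1}-\eta_k\hat r_{k+1},\qquad |y'_k|_*\le(1-\kappa\eta_k)|y_k|_*,\tag{B.6}$$

where $y'_k$ is $\mathcal F_k$-measurable and $\|\hat r_{k+1}\mathbf 1_k\|_4\le C\eta_k$. So far no constant depends on $k_0$ or $A$. In the rest of this appendix constants may depend on them.

**Lemma B.2.** *For $k\ge k_0$,*

$$\|y_k\mathbf 1_k\|_4+\|y_{k+1}\mathbf 1_k\|_4+\|(x_k-x^\star)\mathbf 1_k\|_4\le C\sqrt{\eta_k},$$

*and*

$$\|(x_k-x^\star-Uy_k)\mathbf 1_k\|_2+\|(U^\top\bar h(p_k)-Hy_k)\mathbf 1_k\|_2\le C\eta_k.\tag{B.7}$$

*Proof.* Suppose $\mathbb E[X'\mid X]=0$, and put $a=\|X\|_4$ and $b=\|X'\|_4$. Expanding the fourth power gives

$$\mathbb E|X+X'|^4\le a^4+6a^2b^2+4ab^3+b^4\le(a^2+4b^2)^2.$$

Apply this, in the norm $|\cdot|_*$, to the first two terms of (B.6). Handle the third term with $(a+b)^2\le(1+\kappa\eta_k)a^2+(1+1/(\kappa\eta_k))b^2$. In that norm,

$$\|y_{k+1}\mathbf 1_{k+1}\|_4^2\le\|y_{k+1}\mathbf 1_k\|_4^2\le(1-\kappa\eta_k)\|y_k\mathbf 1_k\|_4^2+C\eta_k^2.$$

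Since $\eta_k-\eta_{k+1}=o(\eta_k^2)$, induction bounds these quantities by $C\eta_k$. The other claims follow from (B.3) and (B.4). ∎

From now on, assume also that $\sum_{k<k_0}|x_k-x^\star|\le R$ on $A$. Put $\omega_{k+1}=-J\xi_{k+1}\mathbf 1_k$ for $k\ge k_0$, and $\omega_{k+1}=0$ otherwise. These are martingale differences bounded in $L^4$.

**Lemma B.3.** *For $1\le t\le j\le n$,*

$$\Big\|\mathbf 1_n\sum_{k=t}^j(x_k-x^\star-\omega_{k+1})\Big\|_2\le C\Big(j^{\alpha/2}+\sum_{k=t}^j\eta_k\Big),\tag{B.8}$$

$$\Big\|\mathbf 1_n\sum_{k=t}^j\big(\mathbb E_k[\omega_{k+1}\omega_{k+1}^\top]-\Sigma\big)\Big\|_1\le C\Big(\sqrt{j-t+1}+\sum_{k=t}^j\sqrt{\eta_k}\Big).\tag{B.9}$$

*Proof.* Indices below $k_0$ contribute a bounded amount, so assume $t\ge k_0$. By (B.5) and (B.7), on $\{\tau>k\}$,

$$x_k-x^\star-\omega_{k+1}=UH^{-1}\frac{y_k-y_{k+1}}{\eta_k}+O_{L^2}(\eta_k).$$

Summation by parts gives

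$$\sum_{k=t}^j\frac{y_k-y_{k+1}}{\eta_k}=\frac{y_t}{\eta_t}-\frac{y_{j+1}}{\eta_j}+\sum_{k=t+1}^jy_k\Big(\frac1{\eta_k}-\frac1{\eta_{k-1}}\Big).$$

By Lemma B.2, this expression times $\mathbf 1_n$ has $L^2$ norm at most $C(j^{\alpha/2}+\sum_{k\le j}k^{\alpha/2-1})\le Cj^{\alpha/2}$. This proves (B.8).

For (B.9), sum (B.2). On $\{\tau>n\}$,

$$\sum_{k=t}^j(\chi'_k-\mathbb E_k\chi'_{k+1})=\chi'_t-\chi'_{j+1}+\sum_{k=t}^j\mathbf 1_k(\chi'_{k+1}-\mathbb E_k\chi'_{k+1}).$$

The last sum is a martingale with $L^2$-bounded increments. Lemma B.2 also gives $\|r'_k\mathbf 1_k\|_1\le C\sqrt{\eta_k}$. ∎

**Proof of Theorem 3.1.** By (B.8), on $\{\tau=\infty\}$,

$$\sqrt n(\bar x_n-x^\star)=n^{-1/2}\sum_{k=1}^n\omega_{k+1}+O_P\big(n^{(\alpha-1)/2}+n^{1/2-\alpha}\big).$$

On $\{\tau<\infty\}$, only finitely many $\omega_k$ are nonzero. Together with (B.9), this gives

$$\frac1n\sum_{k=1}^n\mathbb E_k[\omega_{k+1}\omega_{k+1}^\top]\xrightarrow{P}\Sigma\,\mathbf 1\{\tau=\infty\}.$$

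Lemma E.4 now gives the normal limit conditionally on $A\cap\{\tau=\infty\}\cap\mathcal E$. The two rates hold on this event by Lemma B.2 and Proposition B.1.

Finally, take

$$A=\Big\{|x_{k_0}-x^\star|\le\delta,\ |u_{k_0}|\le R,\ \sum_{k<k_0}|x_k-x^\star|\le R\Big\}.$$

Choosing first $k_0$ and then $R$ large makes $\mathbb P(A\cap\{\tau=\infty\}\mid\mathcal E)$ arbitrarily close to one. ∎

**Proof of Theorem 3.2.** Put $\ell=n^{1-1/\beta}$ and $\epsilon_n^2=n^\alpha/\ell+\ell/n$. By the last step of the previous proof, it suffices to show that $\mathbb E[|\hat\Sigma_n-\Sigma|\mathbf 1_n]\le C\epsilon_n$.

There are $O(n/\ell)$ batches up to time $n$. We have $l_j\le Ct_j^{1-1/\beta}\le C\ell$ and $\sum_{j\le n}l_j\asymp n\ell$. Since $1-1/\beta>\alpha$,

$$\sum_{k=t_j}^j\eta_k\le C\ell n^{-\alpha},\qquad \sum_{k=t_j}^j\sqrt{\eta_k}\le C\ell n^{-\alpha/2}.$$

Let $N_j=\sum_{k=t_j}^j\omega_{k+1}$ and $V_j=\sum_{k=t_j}^j\mathbb E_k[\omega_{k+1}\omega_{k+1}^\top]$. We make three replacements in (1.3) and bound each error in $L^1$ on $\{\tau>n\}$.

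*Replace $Y_j$ by $N_j$.* Applying (B.8) to the block and to $[1,n]$ gives

$$\|(Y_j-N_j)\mathbf 1_n\|_2\le C(n^{\alpha/2}+\ell n^{-1/2})\le C\sqrt\ell\,\epsilon_n.$$

Also $\|N_j\|_2\le C\sqrt\ell$. By Cauchy–Schwarz, the error is at most $C(\epsilon_n+\epsilon_n^2)$.

*Replace $N_jN_j^\top$ by $V_j$.* The difference has conditional mean zero given $\mathcal F_{t_j}$. By Burkholder's inequality, its $L^2$ norm is at most $C\ell$. Its sums over successive batches are therefore martingale differences of $L^2$ norm at most $C\ell^2$. The error is at most $C\sqrt{n/\ell}\,\ell^2/(n\ell)=C\sqrt{\ell/n}$.

*Replace $V_j$ by $l_j\Sigma$.* By (B.9), the error is at most $C(\ell^{-1/2}+n^{-\alpha/2})$. This is at most $C\epsilon_n$ because $1/\beta<\alpha$.

The studentized limit follows from Slutsky's theorem. ∎

## C Proof of Proposition 4.1

Let $W_k$ and $R_0$ be as in Lemma D.2.

*Step 1: starting close to $\mathcal M$.* Consider an $R_0$-start $A$ on which $|x_{k_0}-x^\star|\le\delta''\le\delta$. Put $\Xi=\sum_{k\ge k_0}\eta_k^2$. By (B.6), on $\{\tau>k\}$,

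$$\mathbb E_k|y_{k+1}|_*^2\le(1-\kappa\eta_k)|y_k|_*^2+\nu_k,$$

where $\nu_k\ge0$ is adapted and $\mathbb E[\nu_k\mathbf 1_k]\le C\eta_k^2$. Hence $|y_{k\wedge\tau}|_*^2+\mathbb E_k\sum_{j\ge k}\nu_j\mathbf 1_j$ is a nonnegative supermartingale. Its initial mean is at most $C(\delta''^2+\Xi)$. It converges almost surely, and $\sum_k\eta_k|y_k|^2\mathbf 1_k<\infty$ almost surely. Therefore $y_k\to0$ on $\{\tau=\infty\}$.

By (B.3), (B.4) and $|x_{k+1}-x_k|=\eta_k|G_{k+1}|$, for $k<\tau$ we have

$$|x_{k+1}-x^\star|\le C|y_k|_*+d_k,\qquad\text{where}\quad \mathbb E\sum_{k\ge k_0}d_k^2\mathbf 1_k\le C\Xi.$$

Thus $\mathcal E$ holds almost surely on $\{\tau=\infty\}$. If $\tau<\infty$, one of the two terms on the right exceeds $\delta/2$ at $k=\tau-1$. The maximal inequality and Markov's inequality give

$$\mathbb P(\mathcal E^c\mid A)\le C(\delta''^2+\Xi),\tag{C.1}$$

with $C$ independent of $k_0$, $A$ and $\delta''$.

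*Step 2: reaching $\mathcal M$.* Condition on any non-null event in $\mathcal F_k$ on which $|x_k-x^\star|\le\delta'$. Let $\sigma$ be the first $j\ge k$ with $|u_j|\le R_0$ or $|x_j-x^\star|>\delta$. Before $\sigma$, Lemma D.2 and $W\ge0$ give

$$\mathbb E_j[\eta_{j+1}W_{j+1}]\le\eta_jW_j-2\eta_j.$$

So $\mathbb E\sum_{k\le j<\sigma}\eta_j\le C(\delta'+\eta_k)$. It follows that $\sigma<\infty$ almost surely and that $\mathbb E|x_\sigma-x^\star|\le C(\delta'+\eta_k)$.

Apply (C.1) on each event $\{\sigma=k_0,\ |x_\sigma-x^\star|\le\delta''\}$. The conditional probability of $\mathcal E^c$ is at most

$$C\Big(\frac{\delta'+\eta_k}{\delta''}+\delta''^2+\sum_{j\ge k}\eta_j^2\Big).$$

Choose $\delta''$, and then $\delta'$ and $k_1$, to make this at most $\varepsilon$. The statement about cluster points follows because $\mathbb P(\mathcal E\mid\mathcal F_k)\to\mathbf 1_{\mathcal E}$ almost surely. ∎

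## D Technical lemmas

**Proof of Lemma 3.1.** By scale invariance, $\mathcal I(0)=\mathcal I$. So the set in question equals $\Phi(0)$ when $x=x^\star$, and $\Phi(u)\subset\Phi(0)$ for all $u$.

If $0\notin\operatorname{int}\Phi(0)$, some $e\ne0$ satisfies $\langle e,b\rangle\ge0$ on $\Phi(0)$. A solution of (2.1) started at $e$ then never reaches $0$, a contradiction. The conclusion persists for nearby $x$ by continuity of the support function.

Now suppose that $a+\langle e,b_i(x)\rangle+\langle w,q_i\rangle=0$ for all $i$, with $w\in\mathcal Q$. Averaging over $\mu\in\Pi$ shows that $a+\langle e,\cdot\rangle$ vanishes on an open set. Thus $a=0$ and $e=0$, and then $w=0$. ∎

**Lemma D.1.** *There are $\epsilon_0>0$ and a Borel function $W:\mathbb R^c\times\mathcal S\to[0,\infty)$ with*

$$|u|\le CW(u,s),\qquad |W(u',s')-W(u,s)|\le C(1+|u'-u|),$$

*that have the following property. For every $C_1$ there is $R_0$ such that*

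$$\mathbb EW(u+\Delta,s')\le W(u,s)-2$$

*whenever $|u|\ge R_0$, $i=\iota(u,s)$, and the random pair $(\Delta,s')$ satisfies*

$$\mathbb E|\Delta|^2\le C_1,\qquad|\mathbb E\Delta-b_i(x^\star)|\le\epsilon_0,\qquad\mathbb Ee_{s'}-e_s=q_i.\tag{D.1}$$

*Proof.* Assumption 3.2 and the boundedness of $\Phi$ imply uniform global asymptotic stability. Let $V_0$ be given by Lemma E.1. Take a smooth nondecreasing function $a$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Following [25], set

$$V(u)=\int_0^\infty t^{-2}a(V_0(tu))\,dt.$$

This function is positively homogeneous of degree one, and it is smooth and positive away from $0$. In particular it is Lipschitz. Since $\Phi(tu)=\Phi(u)$, we have $\langle\nabla V(u),b\rangle<0$ for $u\ne0$ and $b\in\Phi(u)$. By compactness, we may rescale $V$ so that this quantity is at most $-5$.

For a unit vector $u$, linear programming duality gives

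$$\max_{b\in\Phi(u)}\langle\nabla V(u),b\rangle=\min_{w\in\mathbb R^{\mathcal S}}\ \max_{i\in\mathcal I(u)}\big\{\langle\nabla V(u),b_i(x^\star)\rangle+\langle w,q_i\rangle\big\}.$$

A minimizer $w$ keeps the inner maximum at most $-4$ at all nearby unit vectors $u'$, because $\mathcal I(u')\subset\mathcal I(u)$. Combine finitely many such minimizers with a smooth partition of unity on the sphere, and extend by $w(tu)=w(u)$. Then

$$\langle\nabla V(u),b_i(x^\star)\rangle+\langle w(u),q_i\rangle\le-4\qquad(u\ne0,\ i\in\mathcal I(u)).$$

The entries of $q_i$ sum to zero, so we may add a constant to make $w\ge0$. Put $w(0)=0$ and $W(u,s)=V(u)+w_s(u)$. The two growth bounds are immediate.

For $u\neq0$ and every $\Delta$,

$$|V(u+\Delta)-V(u)-\langle\nabla V(u),\Delta\rangle|\le C\frac{|\Delta|^2}{|u|},\qquad|w(u+\Delta)-w(u)|\le C\frac{|\Delta|}{|u|}.$$

For $|\Delta|\le|u|/2$, these follow from Taylor's theorem and homogeneity. Otherwise they hold because $V$ is Lipschitz and $w$ is bounded. The expected change of $W$ is therefore at most

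$$-4+\epsilon_0\operatorname{Lip}(V)+C(1+C_1)/|u|.$$

Choose $\epsilon_0$ and $R_0$ so that each of the last two terms is at most $1$. ∎

Suppose that (D.1) holds and also $|\Delta|\le C(1+|\zeta|)$, with $\zeta$ as in (N). The inequality $e^y\le1+y+y^2e^{|y|}$ then gives $\theta_0>0$ such that, for $0<\theta\le\theta_0$ and all $(u,s)$,

$$\mathbb Ee^{\theta W(u+\Delta,s')}\le(1-\theta)e^{\theta W(u,s)}+C.\tag{D.2}$$

**Lemma D.2.** *Put $W_k=W(u_k,s_k)$. For small $\delta$ and large $k_*$, there is $R_0$ such that $\mathbb E_kW_{k+1}\le W_k-2$ whenever $k\ge k_*$, $|x_k-x^\star|\le\delta$ and $|u_k|\ge R_0$. Given an $R$-start,*

$$\|u_k\mathbf 1_k\|_4+\|u_{k+1}\mathbf 1_k\|_4\le C.$$

*Under (N), also $\mathbb E[(e^{\theta_0W_k}+e^{\theta_0W_{k+1}})\mathbf 1_k]\le C$. These constants depend on $R$ but not on $k_0$ or $A$.*

*Proof.* Let $\Delta_k=u_{k+1}-u_k$, and suppose $|x_k-x^\star|\le\delta$. Since $\eta_k/\eta_{k+1}=1+O(1/k)$, Taylor's theorem gives

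$$\Delta_k=-\nabla\psi(x_k)G_{k+1}+O\Big(\eta_k|G_{k+1}|^2+\frac{|u_k|+|G_{k+1}|}k\Big).\tag{D.3}$$

Here $|u_k|/k\le C/(k\eta_k)\to0$. Since $\psi$ is Lipschitz, we also have $|\Delta_k|\le C(1+|G_{k+1}|)$. Moreover,

$$|\mathbb E_k\Delta_k-b_{i_k}(x^\star)|\le C\big(|x_k-x^\star|+\eta_k+|u_k|/k\big).\tag{D.4}$$

So (D.1) holds conditionally on $\mathcal F_k$, which proves the drift bound.

Define $X_k=W_k$ for $k\le\tau$, and let $X_k$ decrease by $2$ at every later step. Its increments have bounded conditional eighth moments. Lemma E.2 applies with threshold $\sup\{W(u,s):|u|\le\max(R,R_0)\}$ and gives the $L^4$ bounds. Under (N), iterate (D.2) with the indicators $\mathbf 1_k$. ∎

**Proof of Proposition B.1 under (D).** Set

$$\chi_k=-K(p_k)u_k-L(p_k)e_{s_k},\qquad Z_{k+1}=(G_{k+1},\ e_{s_{k+1}}-e_{s_k}).$$

We use (D.3) together with the bounds $|p_{k+1}-p_k|\le C\eta_k|G_{k+1}|$, $|x_k-p_k|\le C\eta_k|u_k|$ and $1/k\le C\eta_k$. They give

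$$G_{k+1}-(\chi_k-\chi_{k+1})=\Theta(p_k)Z_{k+1}+O\big(\eta_k(1+|u_k|)(1+|G_{k+1}|^2)\big).$$

Equation (3.1) says that $\Theta(p_k)(h_i(p_k),q_i)=\bar h(p_k)$ for *every* mode $i$. Since $h_i$ is Lipschitz,

$$\Theta(p_k)\,\mathbb E_kZ_{k+1}=\bar h(p_k)+O(\eta_k|u_k|).$$

Thus (B.1) holds with $\xi_{k+1}=\Theta(p_k)(Z_{k+1}-\mathbb E_kZ_{k+1})\mathbf 1_k$. The moment bounds follow from Lemma D.2 and the conditional eighth moment of $G_{k+1}$.

For (B.2), mean-square Lipschitz continuity gives

$$\mathbb E_k[\xi_{k+1}\xi_{k+1}^\top]=\Theta(x^\star)C_{i_k}\Theta(x^\star)^\top+O(|x_k-x^\star|).$$

By (D), $\Theta(x^\star)C_i\Theta(x^\star)^\top$ is a linear function of $(1,b_i(x^\star),q_i)$. Averaging over a balanced $\mu$ identifies its constant part as $S$. So it equals $S+\mathcal L(b_i(x^\star),q_i)$ for a linear map $\mathcal L$ on $\mathbb R^c\times\mathbb R^{\mathcal S}$.

For any such linear map, put $\chi'_k=-\mathcal L(u_k,e_{s_k})$. Then (D.4) gives

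$$\mathcal L(b_{i_k}(x^\star),q_{i_k})=\chi'_k-\mathbb E_k\chi'_{k+1}+O\big(|x_k-x^\star|+\eta_k(1+|u_k|)\big).\tag{D.5}$$

This proves (B.2). ∎

For the rest of this appendix assume (N). Let $P_x$ be the kernel of the frozen chain. Let $\mathcal B_\theta$ be the space of Borel functions with $[f]_\theta:=\sup|f|e^{-\theta W}<\infty$. Fix $\theta=\theta_0/8$.

**Lemma D.3.** *For $x$ near $x^\star$, the kernel $P_x$ has a unique invariant law $\pi_x$, and the distribution of the mode under $\pi_x$ is balanced at $x$. The field $\bar h$ has a Lipschitz derivative. There is a Lipschitz map $x\mapsto f_x\in\mathcal B_\theta$ with*

$$f_x-P_xf_x=h_{\iota(\cdot)}(x)-\bar h(x).\tag{D.6}$$

*Let $\Gamma(u,s)$ be the covariance of $g_{\iota(u,s)}(x^\star,z)+f_{x^\star}(u',s')$, where $(u',s')$ is the result of one frozen step at $x^\star$. Then the limit $S$ in (3.3) exists, and some $f'\in\mathcal B_{2\theta}$ satisfies*

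$$f'-P_{x^\star}f'=\Gamma-S.\tag{D.7}$$

*Proof.* For $x$ near $x^\star$, the frozen increments satisfy (D.1) and (D.2). Given $z'$, the increment is a nondegenerate Gaussian vector with bounded mean.

There are only finitely many maps $\iota(u,\cdot)$. So there is a bounded set $D_0$ of positive measure on which this map is constant and gives an irreducible aperiodic transition matrix. Choose $N$ so that the $N$th power of this matrix is positive.

From any bounded set of $u$, and for every $z'$, the next value of $u$ has density bounded below on $D_0$. Consider the paths that enter $D_0$ in the first step and stay there. They show that $P_x^{N+1}$ has a common nonzero lower bound on each sublevel set of $W$. Lemma E.3 therefore gives $\pi_x$ and geometric convergence on both $\mathcal B_\theta$ and $\mathcal B_{2\theta}$. Stationarity of the means of $u$ and $e_s$ gives balance.

Given $z'$, the density of the increment $\Delta$ and its first two $x$-derivatives are bounded by $Ce^{-|\Delta|^2/C}$. By the growth bound on $W$, the map $x\mapsto P_x$ therefore has a Lipschitz derivative in the operator norm of $\mathcal B_\theta$.

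Define $\mathcal T_xf=f-P_xf+\pi_{x^\star}(f)$. Geometric convergence shows that $\mathcal T_{x^\star}$ is invertible. Hence $\mathcal T_x^{-1}$ exists for $x$ near $x^\star$ and has a Lipschitz derivative in $x$. Put $f_x=\mathcal T_x^{-1}h_{\iota(\cdot)}(x)$. Integrating the equation for $f_x$ against $\pi_x$ gives $\pi_{x^\star}(f_x)=\bar h(x)$. This proves (D.6) and the smoothness of $\bar h$.

Along the stationary frozen chain at $x^\star$, (D.6) writes the centered sum in (3.3) as a martingale plus a term bounded in $L^2$. The martingale increments have covariance $\pi_{x^\star}(\Gamma)$, so $S=\pi_{x^\star}(\Gamma)$. Since $\Gamma\in\mathcal B_{2\theta}$, we may take $f'=\mathcal T_{x^\star}^{-1}\Gamma$. ∎

The functions $f_x$ are generally discontinuous in $u$. So we compare the true and frozen steps through their laws.

**Lemma D.4.** *On $\{\tau>k\}$, fix the past and $z'_{k+1}$. For $x$ near $x^\star$, put*

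$$\tilde u=u_k-\nabla\psi(x)g_{i_k}(x,z_{k+1}),\qquad\epsilon_k(x)=|x-x_k|+\eta_k(1+|u_k|).$$

*Let $\vartheta\le\theta_0$ and $f\in\mathcal B_\vartheta$. Let $\varphi$ be either $1$ or a coordinate of $\zeta=\zeta_{k+1}$. Then*

$$\big|\mathbb E_\zeta\big[\varphi\,\{f(u_{k+1},s_{k+1})-f(\tilde u,s_{k+1})\}\big]\big|\le C[f]_\vartheta\,\epsilon_k(x)\,e^{\vartheta W_k}.$$

*Proof.* The state $s_{k+1}$ is fixed, so we omit it. As functions of $\zeta$, write $u_{k+1}=\Psi_1$ and $\tilde u=\Psi_0$. Put $E=\Psi_1-\Psi_0$ and $\Psi_t=\Psi_0+tE$. From (D.3) and the formula $\nabla\Psi_1=-(\eta_k/\eta_{k+1})\nabla\psi(x_{k+1})$, we get

$$|E|+|\nabla E|\le C\epsilon_k(x)(1+|\zeta|^2),\qquad|\nabla^2\Psi_t|\le C,\qquad|\Psi_t-u_k|\le C(1+|\zeta|).$$

For large $k_*$, the smallest singular value of $\nabla\Psi_t$ is at least $\sigma_0/2$. The vector field $X_t=(\nabla\Psi_t)^\dagger E$ therefore satisfies

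$$\nabla\Psi_t\,X_t=E,\qquad |X_t|+|\operatorname{div}X_t|\le C\epsilon_k(x)(1+|\zeta|^2).$$

For smooth compactly supported $f$, we have $\partial_tf(\Psi_t)=\langle\nabla_\zeta(f\circ\Psi_t),X_t\rangle$. Gaussian integration by parts gives

$$\mathbb E_\zeta[\varphi\{f(\Psi_1)-f(\Psi_0)\}]=\int_0^1\mathbb E_\zeta\Big[f(\Psi_t)\big\{\varphi\langle\Lambda^{-1}\zeta,X_t\rangle-\operatorname{div}(\varphi X_t)\big\}\Big]dt.$$

Both sides integrate $f$ against finite signed measures. The identity therefore extends to bounded Borel $f$, and then to $\mathcal B_\vartheta$ by dominated convergence. Finally, $|f(\Psi_t)|\le[f]_\vartheta\,e^{\vartheta W_k}e^{C(1+|\zeta|)}$, which gives the claim. ∎

**Proof of Proposition B.1 under (N).** Set

$$\chi_k=f_{p_k}(u_k,s_k),\qquad Z_{k+1}=G_{k+1}+f_{p_k}(u_{k+1},s_{k+1}),\qquad \xi_{k+1}=(Z_{k+1}-\mathbb E_kZ_{k+1})\mathbf 1_k.$$

By (D.6), equation (B.1) holds with

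$$\begin{aligned}r_{k+1}={}&h_{i_k}(x_k)-h_{i_k}(p_k)\\&+\mathbb E_kf_{p_k}(u_{k+1},s_{k+1})-P_{p_k}f_{p_k}(u_k,s_k)\\&+(f_{p_{k+1}}-f_{p_k})(u_{k+1},s_{k+1}).\end{aligned}$$

Apply Lemma D.4 with $x=p_k$ to the second line, and Lipschitz continuity to the other two. This gives

$$|r_{k+1}|\le C\eta_k\big((1+|u_k|)e^{\theta W_k}+|G_{k+1}|e^{\theta W_{k+1}}\big).$$

Since $8\theta=\theta_0$, Lemma D.2 gives all the required $L^4$ bounds.

For (B.2), expand the first and second conditional moments of $Z_{k+1}$. The terms involving only $G_{k+1}$ change by $O(|x_k-x^\star|)$ when $x_k$ is replaced by $x^\star$. In the other terms, replace $f_{p_k}$ by $f_{x^\star}$ and $\tilde g_i(x_k,z')$ by $\tilde g_i(x^\star,z')$, using Lipschitz continuity. Then apply Lemma D.4 with $x=x^\star$ to the entries of $f_{x^\star}$ and $f_{x^\star}f_{x^\star}^\top$. We obtain

$$\mathbb E_k[\xi_{k+1}\xi_{k+1}^\top]=\Gamma(u_k,s_k)+O\big(\epsilon_k(x^\star)e^{2\theta W_k}\big).$$

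Put $\chi'_k=f'(u_k,s_k)$. By Lemma D.4, $\mathbb E_k\chi'_{k+1}$ differs from $P_{x^\star}f'(u_k,s_k)$ by an error of the same order. Now (D.7) gives (B.2). The bounds on $\chi'_k$ and $r'_k$ follow from Lemma D.2 and Cauchy–Schwarz. ∎

## E Auxiliary lemmas

We state the published results used above in the forms that we need.

**Lemma E.1** ([24, Theorem 1.2]). *Let $\Phi$ be upper semicontinuous with nonempty compact convex values. Suppose that the origin is globally asymptotically stable for $\dot u\in\Phi(u)$, uniformly over all solutions starting in bounded sets. Then there is a $C^\infty$ positive definite function $V_0$ with bounded sublevel sets such that $\langle\nabla V_0(u),b\rangle<0$ for all $u\ne0$ and $b\in\Phi(u)$.*

**Lemma E.2** ([26, Theorem 1]). *Let $(X_k)$ be adapted with $X_0\le x_0$. Suppose that $\mathbb E_k[X_{k+1}-X_k]\le-a<0$ on $\{X_k>x_0\}$, and that $\mathbb E_k|X_{k+1}-X_k|^p\le C_1$ for some $p>2$. Then for $0<r<p-1$, the quantity $\sup_k\mathbb E(X_k^+)^r$ is bounded by a constant depending only on $p,r,a,C_1,x_0$.*

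**Lemma E.3** (Harris's theorem; [27, Theorem 1.2] applied to $P^N$). *Let $P$ be a Markov kernel, and let $\mathcal V\ge1$ satisfy $P\mathcal V\le\lambda\mathcal V+C$ with $\lambda<1$. Suppose that for some $N$ and every $r$, the measures $P^N(a,\cdot)$ with $\mathcal V(a)\le r$ have a common nonzero lower bound. Then $P$ has a unique invariant law $\pi$, and $\pi(\mathcal V)<\infty$. Moreover, $P^n$ converges geometrically to $f\mapsto\pi(f)$ in the operator norm induced by $\sup|f|/\mathcal V$.*

**Lemma E.4** ([28, Corollary 3.1] with the Cramér–Wold device). *Let $(\omega_k)$ be martingale differences bounded in $L^4$. Suppose that $n^{-1}\sum_{k\le n}\mathbb E_k[\omega_{k+1}\omega_{k+1}^\top]$ converges in probability to a random matrix $\Omega$. Then $n^{-1/2}\sum_{k\le n}\omega_{k+1}$ converges stably to the mixed normal law $\mathcal N(0,\Omega)$.*
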